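# A METHOD OF SMOOTH CONVEX MINIMIZATION THAT KEEPS THE RATE $O(1/k^2)$ WHEN $k^\theta$ GRADIENTS ARE FALSE, $\theta<1$

Claude

*Autonomous unpublished manuscript*

**1.** This note concerns minimization of a convex function with Lipschitz gradient in a Hilbert space $E$ when some of the computed gradients are wrong. Nesterov's theorem [1] gives an error $O(LR^2/k^2)$ after $k$ exact gradients, without knowledge of the Lipschitz constant $L$ or of the distance $R$ to a solution. We prove an estimate of the same order, again without knowing $L$ or $R$, when an adversary may replace $k^\theta$ of the $k$ gradients by arbitrary vectors. Here $\theta<1$ is any fixed number given to the method, the constant depends on $\theta$, and the other gradients are exact. The range of $\theta$ cannot be enlarged, since $k/2$ false gradients rule out convergence.

For exact information the order $1/k^2$ is optimal [2], the best constant is known [3, 4], and there are refined methods for unknown $L$ [5]. The estimates for accelerated methods with inexact gradients [6–8] depend on the size of the errors, so one large error makes them vacuous. Online methods that tolerate $B$ outliers [9, 10] lose a term of order $B/k$ in average regret. Repeating every query $2B+1$ times gives $O((B+1)^2LR^2/k^2)$. We know of no earlier estimate that keeps the order $1/k^2$ for an unbounded number of arbitrary errors.

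The games of search with lies [11] are the source of our model. We have made no attempt to reduce the constants, which are large.

**2.** Let $f$ be convex, with
$$\|f'(x)-f'(y)\|\le L\|x-y\|,\qquad x,y\in E. \tag{1}$$
Suppose that $f$ attains its minimum $f^*$ at $x^*$. Let $x^0$ be the starting point and $R=\|x^0-x^*\|$.

A *query* at $x$ returns a vector. The answer is *true* if this vector is $f'(x)$, and *false* otherwise. At most $B$ answers are false. Their times and values may be chosen with full knowledge of the method. Values of $f$ will not be used.

A *vote of size $s$* at $x$ consists of $s$ queries at $x$. Its result is the vector returned more than $s/2$ times, or $0$ if there is none. The vote is *spoiled* if at least half of its answers are false. An unspoiled vote yields $f'(x)$. It therefore also yields $\psi'(x)$ for any function $\psi$ that differs from $f$ by a known quadratic.

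Given $y\in E$ and $\lambda>0$, we shall test pairs $(x,g)$ by the inequality
$$\|x-y+\lambda g\|\le\tfrac14\lambda\|g\|. \tag{2}$$
If (2) holds and $g=\psi'(x)$, we call $(x,g)$ a *$\lambda$-step for $\psi$ from $y$*. This is a relative error criterion for the proximal step, of the kind used in [12, 13]. Its advantage here is that one true answer verifies a step, however long the step took to find.

Long steps will be assembled from short ones. Let $m=2n$, $c\in E$, $x_0=z_0=c$ and $v_n=0$. In the following recurrences a pair $(x_i,g_i)$ is supplied after $y_i$ has been formed. For $1\le i\le n$,
$$y_i=\frac{(i-1)x_{i-1}+2z_{i-1}}{i+1},\qquad z_i=z_{i-1}-\frac{i\lambda}{2}g_i. \tag{3}$$
For $n<i\le m$, with $r=m+1-i$,
$$y_i=x_{i-1}-\frac{2r-5}{4}\lambda v_{i-1},\qquad v_i=v_{i-1}+\frac{2}{r+1}(g_i-v_{i-1}). \tag{4}$$

Fix $\alpha>0$, an integer $w\ge1$ and an even $m\ge64$, and put
$$\lambda_0=\alpha,\quad \lambda_j=\frac{m^2}{120}\lambda_{j-1},\qquad N_0=2w,\quad N_j=2mN_{j-1}. \tag{5}$$
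The procedure $P_j(\psi,y)$ makes *attempts of level $j$*, each of which produces a pair $(x,g)$. If the pair satisfies (2) with $\lambda=\lambda_j$, the attempt is *accepted* and the pair is returned. Otherwise the attempt is *rejected* and a new one is started. The attempts are as follows.

a) *Level $0$.* Obtain a value $h$ for $\psi'(y)$ by a vote of size $w$. Put $x=y-\alpha h$. Obtain a value $g$ for $\psi'(x)$ by another vote of size $w$.

b) *Level $j\ge1$.* Put $\varphi=\psi+\|\cdot-y\|^2/(2\lambda_j)$. Run (3), (4) with $c=y$, $\lambda=\lambda_{j-1}$ and $(x_i,g_i)=P_{j-1}(\varphi,y_i)$. Put $x=x_m$. Obtain a value $g$ for $\psi'(x)$ by a vote of size $N_j/2$.

The method has two integer parameters, the bound $B\ge0$ and a depth $J\ge1$. It maintains a point $\bar x$, initially $x^0$, and a number $\Lambda$.

0) *Initialization.* All votes in this step have size $2B+1$. As in [1], take a point $z$ with $f'(z)\ne f'(x^0)$ and compute
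$$\alpha_0=\|x^0-z\|/\|f'(x^0)-f'(z)\|\ge 1/L.$$
Any other number $\alpha_0\ge1/L$ will also do. Call an integer $i\ge0$ *admissible* if, for $\lambda=2^{-i}\alpha_0$ and $x=x^0-\lambda f'(x^0)$, the pair $(x,f'(x))$ is a $\lambda$-step from $x^0$. Try $i=0,1,2,4,8,\dots$ until an admissible index appears. Unless it is $0$, use bisection to find an admissible $i$ for which $i-1$ is not admissible. Take the corresponding $x$ and $\lambda$ as $\bar x$ and $\Lambda$.

1) *Stages $m=64,128,256,\dots$*

a) Put $\alpha=\Lambda(480/m^2)^J$, so that $\lambda_J=4^J\Lambda$. Let $w$ be the least integer with $w(2m)^J>2B$.

b) Run $P_J(f,x^0)$ for at most $N_J+8mB$ queries. If it returns a pair $(x,g)$ in that time, replace $\bar x$ by $x$ and $\Lambda$ by $4^J\Lambda$. Otherwise leave them unchanged.

Recurrence (3) is an accelerated proximal method [13, 14]. Recurrence (4) is a version, tolerant of the error in (2), of the methods for reducing the gradient in [15, 16]. Running two such methods in succession was suggested in [17], and solving proximal subproblems by an inner method is the basis of [18]. Checks whose length grows with the work they protect come from interactive coding [19]. What we add is a nesting in which each block of work is summarized by a single gradient, at the loss of only a constant factor per level.

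Denote by $\bar x_k$ the point $\bar x$ after $k$ queries, counting all repetitions. Put $p=1+\log_2\log_2(5L\alpha_0)$.

**THEOREM 1.** *Let $f$ be convex, satisfy (1) and have a minimizer $x^*$. Suppose that at most $B$ answers are false. Then the method 0), 1) has the following properties.*

1) *If $k\ge8p(2B+1)$ and $B\le k^{1-1/J}$, then*
$$f(\bar x_k)-f^*\le\frac{4C^JLR^2}{k^2},\qquad \|f'(\bar x_k)\|\le\frac{14\,C^JLR}{k^2}, \tag{6}$$
*where $C=4000^2$.*

2) *Let $\varepsilon>0$ and $T=\sqrt{LR^2/\varepsilon}$. Then $f(\bar x_k)-f^*\le\varepsilon$ whenever*
$$k\ge 8\cdot128^J\,T+2304\,B\,T^{1/J}+4p(2B+1). \tag{7}$$

The proof rests on three lemmas.

**LEMMA 1.** a) *If $(x,g)$ is a $\lambda$-step for $f$ from $x^0$, then $f(x)-f^*\le R^2/(3\lambda)$ and $\|g\|\le4R/(3\lambda)$.*

b) *Inequality (2) follows from*
$$\|x-y+\lambda g\|\le\tfrac15\|x-y\|. \tag{8}$$

c) *If $\psi'$ has Lipschitz constant at most $1/(5\lambda)$ and $x=y-\lambda\psi'(y)$, then $(x,\psi'(x))$ is a $\lambda$-step for $\psi$ from $y$.*

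**PROOF.** Inequality (2) implies
$$\langle g,y-x\rangle\ge\tfrac34\lambda\|g\|^2. \tag{9}$$
In case a) we therefore have
$$0\le f(x)-f^*\le\langle g,x-x^*\rangle\le R\|g\|-\tfrac34\lambda\|g\|^2,$$
which gives both estimates. For b), put $e=x-y+\lambda g$. Then (8) gives $5\|e\|\le\|e\|+\lambda\|g\|$. In case c), $e=\lambda(\psi'(x)-\psi'(y))$, so (8) holds. ∎

**LEMMA 2.** *Let $\psi$ be convex and differentiable, $\lambda'=\lambda m^2/120$ and $\varphi=\psi+\|\cdot-c\|^2/(2\lambda')$. Suppose that in (3), (4) every $(x_i,g_i)$ is a $\lambda$-step for $\varphi$ from $y_i$. Then $(x_m,\psi'(x_m))$ is a $\lambda'$-step for $\psi$ from $c$.*

**PROOF.** After multiplying the functions by $\lambda$, we may assume $\lambda=1$ and $\lambda'=n^2/30$. Write $\varphi_i=\varphi(x_i)$.

For $i\le n$ put $a_i=i/2$ and $A_i=i(i+1)/4$. Then
$$A_i=A_{i-1}+a_i,\qquad a_i^2\le A_i,\qquad A_iy_i=A_{i-1}x_{i-1}+a_iz_{i-1}.$$
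By convexity and (9), for any $u\in E$,
$$\begin{aligned}
A_i(\varphi_i-\varphi(u))-A_{i-1}(\varphi_{i-1}-\varphi(u))
&\le A_i\langle g_i,x_i-y_i\rangle+a_i\langle g_i,z_{i-1}-u\rangle\\
&\le\left(\tfrac12a_i^2-\tfrac34A_i\right)\|g_i\|^2+\tfrac12\|z_{i-1}-u\|^2-\tfrac12\|z_i-u\|^2.
\end{aligned}$$
The coefficient of $\|g_i\|^2$ is negative. Summing and taking $u=x_m$, we find
$$\varphi_n-\varphi_m\le\frac{2\|x_m-c\|^2}{n(n+1)}. \tag{10}$$

For $n<i\le m$ put $\beta_i=1/(r(r+1))$, where $r=m+1-i$. These numbers increase with $i$, and (4) gives
$$\beta_iv_{i-1}=\sum_{n<l<i}(\beta_{l+1}-\beta_l)g_l,\qquad v_m=g_m.$$
Consider the identity
$$\beta_{n+1}(\varphi_n-\varphi_m)=\sum_{n<i\le m}\beta_i(\varphi_{i-1}-\varphi_i)+\sum_{n<l<m}(\beta_{l+1}-\beta_l)(\varphi_m-\varphi_l).$$
By convexity, $\varphi_{i-1}-\varphi_i\ge\langle g_i,x_{i-1}-x_i\rangle$ and $\varphi_m-\varphi_l\ge-\sum_{i>l}\langle g_l,x_{i-1}-x_i\rangle$. Hence
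$$\frac{\varphi_n-\varphi_m}{n(n+1)}\ge\sum_{n<i\le m}\beta_i\langle g_i-v_{i-1},x_{i-1}-x_i\rangle. \tag{11}$$

Fix $i$ and write $v=v_{i-1}$, $d=g_i-v$ and $e=x_i-y_i+g_i$. Then
$$x_{i-1}-x_i=\tfrac{2r-1}{4}v+d-e,\qquad \|e\|\le\tfrac14(\|v\|+\|d\|).$$
Since $\frac14\|d\|\|v\|\le\frac14\|d\|^2+\frac1{16}\|v\|^2$, the $i$th term in (11) is at least
$$\beta_i\left(\tfrac{2r-1}{4}\langle d,v\rangle+\tfrac12\|d\|^2-\tfrac1{16}\|v\|^2\right). \tag{12}$$
Put $\gamma_r=(2r-1)/(16r)$ and $\tau=2/(r+1)$, so that $v_i=v+\tau d$. We have
$$2\gamma_r\tau=\tfrac{2r-1}{4}\beta_i,\qquad \gamma_r\tau^2\le\tfrac12\beta_i,\qquad \gamma_{r+1}-\gamma_r=\tfrac1{16}\beta_i.$$
Thus (12) is at least $\gamma_r\|v_i\|^2-\gamma_{r+1}\|v_{i-1}\|^2$. These differences add up to $\gamma_1\|v_m\|^2=\|g_m\|^2/16$.

Together with (10) and (11), this gives $\|g_m\|\le6\|x_m-c\|/n^2$. Consequently
$$\|x_m-c+\lambda'\psi'(x_m)\|=\lambda'\|g_m\|\le\tfrac15\|x_m-c\|,$$
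and Lemma 1b) applies. ∎

**LEMMA 3.** *If $\alpha\le1/(6L)$ and at most $B$ answers are false, then $P_J(f,x^0)$ terminates after at most $N_J+8mB$ queries.*

**PROOF.** Every function passed to level $0$ has a gradient with Lipschitz constant at most
$$L+\sum_{j=1}^J\frac1{\lambda_j}\le\frac1{6\alpha}+\frac1\alpha\sum_{j\ge1}\left(\frac{120}{4096}\right)^j\le\frac1{5\alpha}.$$
By Lemma 1c), an attempt of level $0$ can be rejected only if one of its two votes is spoiled.

A pair returned by a procedure always satisfies (2). It is therefore a step unless the last vote of the accepted attempt was spoiled. By Lemma 2, an attempt of level $j\ge1$ can be rejected only in two cases: its own vote is spoiled, or one of its $m$ calls to $P_{j-1}$ ended with a spoiled vote.

Assign to each rejected attempt one such spoiled vote. No vote is assigned twice. Indeed, a vote taken directly by a rejected attempt can be assigned only to that attempt. A vote taken directly by an accepted attempt can be assigned only to the attempt immediately above it.

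A spoiled vote of level $j$ contains at least $N_j/4$ false answers, and is assigned to an attempt of level $j$ or $j+1$. Write $j(a)$ for the level of an attempt $a$. Since $N_{j+1}=2mN_j$,
$$\sum_{a\ \text{rejected}}N_{j(a)}\le8mB. \tag{13}$$
In particular there are finitely many rejections, so all calls terminate.

Finally, $N_j=mN_{j-1}+N_j/2$. By induction on $j$, a call to $P_j$ uses exactly $N_j+\sum_a N_{j(a)}$ queries, the sum being over the rejected attempts of all levels inside that call. The assertion now follows from (13). ∎

**PROOF OF THEOREM 1.** No vote in step 0) is spoiled. By Lemma 1c), every $i\ge\log_2(5L\alpha_0)$ is admissible. Hence step 0) takes at most $2p+4\le4p$ votes and ends with $\Lambda\ge1/(10L)$.

In each stage the votes of level $J$ have size $w(2m)^J>2B$, so they are not spoiled either. Thus, after step 0), the pair $(\bar x,f'(\bar x))$ is always a $\Lambda$-step for $f$ from $x^0$. This holds whether or not $\alpha\le1/(6L)$.

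Let $\Lambda_m$ be the value of $\Lambda$ after stage $m$, and $\Lambda_{32}$ its value after step 0). We claim that
$$\Lambda_m\ge\frac{(m/32)^{2J}}{10L}. \tag{14}$$
This is true for $m=32$. If stage $m$ returns a pair, then $\Lambda_m=4^J\Lambda_{m/2}$ and (14) is preserved. If it does not, then $\alpha>1/(6L)$ by Lemma 3. In that case $\Lambda_m>(m^2/480)^J/(6L)$, which again implies (14).

By the choice of $w$, we have $N_J\le2(2m)^J+4B$. Stage $m$ therefore costs at most $2(2m)^J+9mB$ queries. All stages up to $m$ together cost at most $4(2m)^J+18mB$.

For $t>1$ consider the first stage with $(m/32)^J\ge t$. It satisfies $m<64t^{1/J}$. Since $\Lambda$ never decreases, we have $\Lambda\ge t^2/(10L)$ as soon as
$$k\ge4\cdot128^Jt+1152\,Bt^{1/J}+4p(2B+1). \tag{15}$$
For $0<t\le1$ the same conclusion follows from step 0). By Lemma 1a), condition (15) implies
$$f(\bar x_k)-f^*\le4LR^2/t^2,\qquad \|f'(\bar x_k)\|\le14LR/t^2.$$

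Taking $t=2T$ proves 2). For 1), take $t=k/4000^J$. The three terms on the right of (15) are then at most $0.128k$, $0.288k$ and $0.5k$. ∎

We note several consequences. If $L$ is known, one may take $\alpha_0=1/L$ in all of them, and then $p<3$.

a) For $B=0$ and $J=1$, Theorem 1 gives the estimates of [1] up to absolute constants, with no evaluations of $f$.

b) For $B\le k^\theta$ with $0\le\theta<1$, take $J=\lceil1/(1-\theta)\rceil$. Then (6) holds as soon as $k^{1-\theta}\ge24p$.

The horizon need not be fixed in advance. Suppose that, for every $k$, at most $k^\theta$ of the first $k$ answers are false. Fix $J>1/(1-\theta)$ and run the method afresh on consecutive segments of $2^s$ queries, with $B=\lfloor2^{(s+1)\theta}\rfloor$. The last completed segment has length at least $k/4$, so its output has error $O(LR^2/k^2)$ for all large $k$.

c) For $1\le B\le k/(24p)$, the choice $J=\lceil\ln k/\ln(k/B)\rceil$ gives
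$$f(\bar x_k)-f^*\le4C\,LR^2\,k^{-2+17/\ln(k/B)}. \tag{16}$$
Thus any $B=o(k)$ leaves the rate $k^{-2+o(1)}$. A sufficiently small fixed proportion of false answers leaves an exponent as close to $2$ as desired.

d) For $T\ge2$ and $J=\lceil\sqrt{\ln T}\rceil$, the right side of (7) is $(T+B)e^{O(\sqrt{\ln T})}+4p(2B+1)$. In infinite dimension every deterministic method needs a number of queries of order at least $T+B$, by [2] and Theorem 2 below. Repetition of each query costs order $T(B+1)$.

**3.** We turn to larger proportions of false answers. The next theorem shows that the threshold for convergence is exactly one half.

**THEOREM 2.** *Let $f$ be as in Theorem 1, let $L$ and $B$ be known, and suppose that at most $B$ of $k$ answers are false.*

1) *If $k\ge2B+2$, there is a method whose output $x$ satisfies*
$$f(x)-f^*\le\frac{LR^2}{4(k-2B-1)}.$$

2) *If $k\le2B$, no deterministic method guarantees an error below $LR^2/2$, even if the answers include values of $f$.*

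**PROOF.** 1) We combine Halpern's iteration and its known invariant [20, 21] with the cancellation of conflicting pairs used in majority voting [22]. Scale $f$ so that $L=1$, and put $n=k-2B-1$.

Keep a list of queried points and answers $(x_0,g_0),\dots,(x_i,g_i)$. If the list is empty, query $x_0=x^0$ and record the answer. If its last index is $i<n$, query
$$x_{i+1}=\frac{x^0+(i+1)(x_i-2g_i)}{i+2}.$$
Append the answer if $D_{i+1}\ge0$, where $D_l=\langle g_l,x^0-x_l\rangle-l\|g_l\|^2$. Note that $D_0=0$. If $i\ge n$, query $x_{i+1}=x_i$ and append the answer if $g_{i+1}=g_i$. Whenever an answer is not appended, discard it together with the last entry of the list.

For $i<n$, direct substitution gives
$$\frac{D_{i+1}}{i+1}-\frac{D_i}{i+2}=\langle g_{i+1}-g_i,x_{i+1}-x_i\rangle-\|g_{i+1}-g_i\|^2.$$
If both answers are true, the right side is nonnegative, by cocoercivity of the gradient of a convex function satisfying (1). So every discarded pair contains a false answer. For $i\ge n$ this is immediate.

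Suppose that $d\le B$ pairs have been discarded after $k$ queries. The list then has $2(B-d)+1$ identical entries with index at least $n$, of which at most $B-d$ are false. Hence $g_n=f'(x_n)$. Since $D_n\ge0$,
$$f(x_n)-f^*\le R\|g_n\|-n\|g_n\|^2\le R^2/(4n).$$

2) Let $\|u\|=R$ and $f_\pm(x)=\frac L2\|x-x^0\mp u\|^2$. Answer the first $\min(B,k)$ queries according to $f_+$ and the rest according to $f_-$. These answers are permitted for both functions, while $f_++f_-\ge LR^2$ everywhere. ∎

We have not determined whether the exact order $1/k^2$ survives a fixed positive proportion of adversarial errors. If the errors occur at random times, their values still being arbitrary, the procedures $P_j$ come very close to it for every proportion below one half. Let $\log^*T$ be the number of times the logarithm must be applied to $T$ to reach a number at most $1$.

**THEOREM 3.** *Let $f$ be as in Theorem 1. Suppose that each answer is false with conditional probability at most $\rho<1/2$, given the past. Let $L$, $R$, $\rho$ and $\varepsilon$ be known, with $T=\sqrt{LR^2/\varepsilon}\ge1$. Then accuracy $\varepsilon$ can be attained with probability at least $1-2e^{-(1/2-\rho)^2T}$, using an expected number of queries at most $C_\rho\,44^{\log^*T}\,T$. The constant $C_\rho$ depends only on $\rho$.*

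**PROOF.** Put $\sigma=(1/2-\rho)^2$, $\alpha=1/(6L)$ and $w=\lceil4/\sigma\rceil$. We let $m=m_j$ in (5) depend on the level.

Take for $m_j$ the largest even integer not exceeding $e^{\sigma N_{j-1}}/8$, as long as this leaves $\lambda_j<R^2/\varepsilon$. This integer is at least $\max(64,e^{\sigma N_{j-1}/2})$. At the first level $J$ where it would give $\lambda_J\ge R^2/\varepsilon$, take instead the least even $m_J\ge64$ with that property. Then $\lambda_J\le35R^2/\varepsilon$. Run $P_J(f,x^0)$.

By the Hoeffding–Azuma inequality, a vote of level $j$ is spoiled with conditional probability at most $q_j=e^{-\sigma N_j}$. We show by induction that, given any past, a call to $P_j$ returns a false gradient with probability at most $2q_j$ and has expected length at most $2^{j+1}N_j$.

The causes of rejection are those listed in the proof of Lemma 3. An attempt of level $0$ is thus rejected with probability at most $2q_0\le1/2$. An attempt of level $j\ge1$ is rejected with probability at most $2m_jq_{j-1}+q_j\le1/2$. So the expected number of attempts is at most $2$, which gives the first assertion. An attempt has length $N_0$ at level $0$, and conditional expected length at most $m_j2^jN_{j-1}+N_j/2\le2^jN_j$ at level $j\ge1$. This gives the second.

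From (5), $N_J=N_0\,480^{J/2}\sqrt{6L\lambda_J}$, whence $T\le N_J\le15N_0\,22^JT$. Moreover $m_{j+1}\ge e^{m_j}$ for $1\le j<J-1$, and $m_{J-1}\le27T$ if $J\ge2$. Therefore $J\le\log^*T+O(1)$. Lemma 1a) completes the proof. ∎

Smoothness is essential in Theorem 1. For Lipschitz convex functions, the optimal order $k^{-1/2}$ is already lost when $B/\sqrt k\to\infty$. To see this, let $s=\lfloor k/(B+1)\rfloor+2$, let $e_1,\dots,e_s$ be orthonormal, and put
$$a_i=e_i-\frac1s\sum_le_l,\qquad f_0(x)=\max_i\langle a_i,x\rangle\ge0,\qquad f_j(x)=\max\Big\{-\frac1s,\ \max_{i\ne j}\langle a_i,x\rangle\Big\}.$$
Each $f_j$, $j\ge1$, is $1$-Lipschitz and attains its minimum $-1/s$ at $e_j$. Answer every query with $f_0(x)$ and a maximizing vector $a_i$. This answer is a correct value and subgradient of every $f_j$ with $j\ne i$. At least two indices $j,j'$ are used at most $B$ times each. Since $\max(f_j,f_{j'})=f_0$, the output has error at least $1/s$ for one of these two functions.

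**4.** Finally, consider the problem
$$\min\{f(x)+\chi(x)\mid x\in E\}, \tag{17}$$
where $f$ is convex and satisfies (1), and $\chi$ is a proper closed convex function whose proximal mapping can be computed exactly. This includes minimization over a set with a known projection, treated in [1]. Only the gradients of $f$ may be false. Assume that (17) has a solution at distance $R$ from $x^0$.

In an attempt of level $0$, replace the gradient step by
$$x=\arg\min_u\Big\{\chi(u)+\frac1{2\alpha}\|u-y+\alpha h\|^2\Big\},\qquad \xi=\frac{y-x}{\alpha}-h,$$
and make the same change in step 0). Then $\xi\in\partial\chi(x)$ whether or not $h$ is true. Carry $\xi$ along with $x$ through all levels, and form $g$ by adding $\xi$ to the voted value of $\psi'(x)$.

**THEOREM 4.** *If at most $B$ answers are false, then for the modified method the first estimate in (6) and assertion 2) of Theorem 1 hold for the objective $f+\chi$, under the same conditions on $k$, $B$ and $J$.*

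**PROOF.** In the definition of a step, replace $g=\psi'(x)$ by $g=\psi'(x)+\xi$ with $\xi\in\partial\chi(x)$. The proofs of Lemmas 1a) and 2 use only (2) and subgradient inequalities, so they remain valid. The point $c$ need not belong to the domain of $\chi$, since the term with $A_0=0$ is absent.

When the votes are true, the modified step satisfies $x-y+\alpha g=\alpha(\psi'(x)-\psi'(y))$. This gives Lemma 1c). Lemma 3 and the count of queries in Theorem 1 are unchanged. ∎
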